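# A sharp sample size threshold for penalized density power divergence estimation in ultra-high dimensional Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed for variable selection with the density power divergence (DPD) loss when the penalty may be chosen freely. The model is an ultra-high dimensional linear regression with independent standard normal covariates and errors, $s$ non-zero coefficients of comparable size, and diverging signal strength $B=\|\beta_0\|_2$. The information-theoretic benchmark is $n_0=s\log p/\log B$.

For a fixed tuning parameter $\gamma\in(0,1]$ and a jointly estimated scale, we prove an all-or-nothing threshold at $n_0/(\alpha-\varepsilon)$. Here $\alpha=\gamma(1+\gamma)^{-3/2}$, and $\varepsilon<\alpha$ is the worst-case contamination proportion. Above the threshold, best subset DPD regression has bounded error, and on pure data it equals the oracle estimator. Below it, for every penalty that treats the covariates symmetrically, each global minimizer with $O(s)$ non-zero coefficients is asymptotically no better than the zero vector and selects a wrong model. Thus, even on pure data, the selection efficiency of the DPD is its implosion breakdown point, which is less than 36%.

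For pure data we also find the threshold for the oracle property when the scale is known or bounded below, and when $\gamma$ tends to zero more slowly than $s/n$. For fixed $\gamma$, estimating the scale multiplies the required sample size by $(1+\gamma)/\gamma$.

**Keywords:** density power divergence; non-polynomial dimensionality; oracle property; all-or-nothing phenomenon; breakdown point.

**AMS Code:** primary 62F35; secondary 62J07.

## 1 Introduction

Suppose that $n$ independent observations follow the linear regression model

$$y_i=x_i^T\beta_0+\xi_i,\qquad x_i\sim N(0,I_p),\quad \xi_i\sim N(0,1), \tag{1}$$

with $x_i$ and $\xi_i$ independent. The support $S$ of $\beta_0$ has $s$ elements, and $p$ grows faster than every power of $n$. Setting the error variance to one only fixes the units; the statistician need not know it.

The DPD of Basu et al. [1] is a popular robust loss because it costs little at the model. With tuning parameter $\gamma$, it inflates the asymptotic variance of the regression coefficients by $\{1+\gamma^2/(1+2\gamma)\}^{3/2}$ (Ghosh and Basu [6]), which is $1.09$ at $\gamma=0.3$. Ghosh and Majumdar [8] combined this loss with non-concave penalties. Ghosh, Jaenada and Pardo [7] combined it with adaptive LASSO penalties, estimating the coefficients and the scale together. Their oracle theory treats the scale as known, and for a Gaussian design their Assumption (A2) requires $s=o(\sqrt{n/\log p})$. It is natural to ask how far a better penalty and a better analysis could extend this range.

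For least squares the answer is known. Put $B=\|\beta_0\|_2$ and

$$n_0=\frac{s\log p}{\log B}. \tag{2}$$

The LASSO needs about $2s\log p$ observations to find $S$ (Wainwright [15]). For equal non-zero coefficients, Gamarnik and Zadik [4] showed that exhaustive least squares search passes from complete failure to almost complete success at $n\sim n_0$. Reeves, Xu and Zadik [13] showed that no method does better. For robust regression there are many results on rates of convergence; see Loh [10], Dalalyan and Thompson [2] and Gao [5]. These concern sample sizes at least of order $s\log p$, and they do not locate the threshold of a given robust loss.

We find that threshold for the DPD. It is governed by

$$\alpha=\frac{\gamma}{(1+\gamma)^{3/2}}, \tag{3}$$

which appears in [1] as the breakdown point for joint estimation of a normal mean and variance. Under the growth and signal conditions of Section 2, our contributions are as follows.

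- **Upper bound.** Let $\gamma\in(0,1]$ be fixed, let the scale be estimated, and let a proportion $\varepsilon<\alpha$ of the data be arbitrary. Best subset DPD regression has bounded error as soon as $n$ exceeds $n_0/(\alpha-\varepsilon)$ by a fixed factor greater than one. On pure data it has the oracle property.
- **Lower bound.** Below the same threshold, every global minimizer with $O(s)$ non-zero coefficients fails completely under a simple contamination, and under none if $\varepsilon=0$. This holds simultaneously for all permutation invariant penalties, even those chosen with knowledge of the data and of $\beta_0$.
- **Scale and tuning.** On pure data, one formula gives the threshold for the oracle property when the scale is known, bounded below or free, and when $\gamma$ depends on $n$ with $s=o(\gamma n)$.

A count suggests the answer. There are about $p^s$ sets of $s$ irrelevant covariates, and each fits $m$ given responses to a fixed precision with probability about $B^{-m}$. Hence about $n_0$ responses can be fitted by chance. Least squares is misled only if this is nearly the whole sample. The DPD is misled if it exceeds a proportion $\alpha$, because the scale can then shrink. A related underestimation of robust scales for large $p/n<1$ was studied by Maronna and Yohai [11]. In information-theoretic language, we compute the rate of a mismatched decoder in the sense of Merhav et al. [12].

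The main difficulty is to handle every penalty. To defeat a candidate estimate we must find a better vector with exactly the same entries, and these may lie on many different scales. We show that the fit achieved by the candidate itself restricts its entries enough for such a rearrangement to exist.

The results are first-order asymptotics in $\log B$, and they concern global minimizers. The thresholds lie below $s\log p$, and we make no claim about efficient computation.

Section 2 defines the estimators. Section 3 gives the all-or-nothing threshold, Section 4 treats the choice of scale and tuning parameter, and Section 5 concludes. The proofs are in the Appendix.

## 2 The density power divergence loss with a general penalty

Fix $\gamma\in(0,1]$ and put $\kappa(z)=e^{-\gamma z^2/2}$. Define

$$K(\beta,\sigma)=\frac1n\sum_{i=1}^n\kappa\Big(\frac{y_i-x_i^T\beta}{\sigma}\Big),\qquad J(\beta,\sigma)=\sigma^{-\gamma}\{K(\beta,\sigma)-\alpha\}. \tag{4}$$

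The DPD loss for normal errors, as used in [7], is

$$L_{n,\gamma}(\beta,\sigma)=\frac1\gamma-\frac{1+\gamma}{\gamma(2\pi)^{\gamma/2}}\,J(\beta,\sigma).$$

Minimizing the loss therefore means maximizing $J$. Under (1), the expectation of $J(\beta_0,1)$ is $J_0=(1+\gamma)^{-3/2}$. If more than $\alpha n$ residuals vanish, then $J\to\infty$ as $\sigma\downarrow0$. In this sense $\alpha$ is the implosion breakdown point. Note that $\gamma/3\le\alpha\le2^{-3/2}<0.354$.

Let $\Sigma\subseteq(0,\infty)$ be the set of permitted scales. A *penalized DPD estimator* is a global minimizer, with finite value, of

$$L_{n,\gamma}(\beta,\sigma)+P(\beta),\qquad(\beta,\sigma)\in\mathbb R^p\times\Sigma, \tag{5}$$

where $P:\mathbb R^p\to(-\infty,\infty]$ is invariant under permutations of the coordinates. The function $P$ may depend in any way on the data and on $\beta_0$.

The class contains the LASSO, SCAD, MCP and $\ell_0$ penalties with any regularization parameter, together with any cap on the model size. For $\Sigma=(0,\infty)$ some such restriction is needed, since interpolation otherwise makes (5) unbounded below. The *best subset DPD estimator* takes $P(\beta)=0$ for $\|\beta\|_0\le s$ and $P(\beta)=\infty$ otherwise. An *oracle estimator* minimizes the loss over the vectors supported on $S$.

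The lower bounds use only one property of a minimizer $(\beta,\sigma)$ of (5):

$$J(\beta',\sigma')\le J(\beta,\sigma)\quad\text{for every rearrangement }\beta'\text{ of }\beta\text{ and every }\sigma'\in\Sigma. \tag{6}$$

**Remark 2.1 (Connection with adaptive penalties).** Algorithm 1 of [7] recomputes the weights $w(|\tilde\beta_j|)$ from the current iterate. This is the local linear approximation of Zou and Li [16] for the penalty $\lambda\sum_jW(|\beta_j|)$ with $W'=w$, and that penalty belongs to our class. A single weighted step with fixed $\tilde\beta$ is not permutation invariant. For that step our lower bound concerns the initial estimator; see Corollary 3.3.

We make the following assumptions as $n\to\infty$, writing $\mu=B/\sqrt s$.

- **(B1)** $\log n=o(\log p)$, $\ \log p=o(n)$ and $s\log n=o(n)$.
- **(B2)** $B\to\infty$. For a constant $D\ge1$, we have $\mu\ge1/D$ and $\mu/D\le|\beta_{0j}|\le D\mu$ for all $j\in S$.

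The first includes the setting $\log p=n^l$, $0<l<1$, of [7]. The second includes a growing number of coefficients of constant size.

## 3 The all-or-nothing threshold

In this section $\gamma\in(0,1]$ and $\varepsilon\in[0,\alpha)$ are fixed, and $\Sigma=(0,\infty)$.

**Theorem 3.1.** *Assume (B1)–(B2), and let $n\ge(1+\delta)n_0/(\alpha-\varepsilon)$ for a fixed $\delta\in(0,1)$. There is a constant $C$ such that the following holds with probability tending to one. After any replacement of at most $\varepsilon n$ pairs $(x_i,y_i)$, a best subset DPD estimator exists, and each one satisfies*

$$\|\hat\beta-\beta_0\|_2\le C.$$

*In particular, its support is $S$ if $\min_{j\in S}|\beta_{0j}|>C$. If $\varepsilon=0$, then without this extra condition it has support $S$, it is an oracle estimator, and $\|\hat\beta-\beta_0\|_2=o(1)$.*

Our main result shows that no symmetric penalty improves on this sample size.

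**Theorem 3.2.** *Assume (B1)–(B2), and let $n\le(1-\delta)n_0/(\alpha-\varepsilon)$ for a fixed $\delta\in(0,1)$. Replace the first $\lfloor\varepsilon n\rfloor$ pairs $(x_i,y_i)$ by $(0,0)$. Fix $A\ge1$ and $\eta\in(0,1)$. With probability tending to one, the following hold simultaneously for all penalized DPD estimators $\hat\beta$.*

*(a) If $\|\hat\beta\|_0\le As$, then $\|\hat\beta-\beta_0\|_2\ge(1-\eta)\|\beta_0\|_2$.*

*(b) The support of $\hat\beta$ is not $S$.*

The contamination uses no knowledge of $\beta_0$ or of the remaining data.

Minimizers do exist in this regime. Lemma A.1 shows that, with probability tending to one, $\{(\beta,\sigma):\|\beta\|_0\le As,\ J(\beta,\sigma)\ge t\}$ is compact for every $t>0$. Also $J(0,\sigma)>0$ for large $\sigma$. So (5) has a minimizer under the cap $\|\beta\|_0\le As$ whenever $P$ is lower semicontinuous and smallest at zero.

For example, let the non-zero coefficients be $\pm1$ and let $\log p=n^l$. The two theorems place the limit on the sparsity at

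$$s\sim\tfrac12(\alpha-\varepsilon)(1-l)\,\frac{n\log n}{\log p}.$$

They can also be read as a condition on the signal. On pure data the benchmark (2) asks for $\log B>s\log p/n$. The DPD needs that value of $B$ raised to the power $1/\alpha>2.8$.

The adaptive theory of [7] rests on its Assumption (A7), which requires an initial estimator with $\|\tilde\beta-\beta_0\|_2\le C_2\sqrt{s\log p/n}$. Under (B1)–(B2) this bound is $o(B)$, which gives the following consequence.

**Corollary 3.3.** *In the setting of Theorem 3.2, with probability tending to one, no penalized DPD estimator with at most $As$ non-zero coefficients satisfies the bound in Assumption (A7) of [7].*

## 4 On the choice of the scale and of the tuning parameter

We now consider pure data and ask how the loss of efficiency can be avoided. Let $\gamma=\gamma_n\in(0,1]$. Let $\Sigma$ be $\{1\}$ (known scale), or $[\varsigma,\infty)$ with $\varsigma=\varsigma_n\in(0,1]$, or $(0,\infty)$. Define the *selection efficiency*

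$$e_n=\min_{\sigma\in\Sigma,\ \sigma\le1}\ \frac{\gamma+\sigma^\gamma}{(1+\gamma)^{3/2}}\cdot\frac{\log(B/\sigma)}{\log B}. \tag{7}$$

The first factor is the proportion of the sample that a wrong model must fit at scale $\sigma$ to tie with the true model. The second is the relative cost of fitting one observation at that scale.

**Theorem 4.1.** *Assume (B1)–(B2) and $s=o(\gamma n)$, let the data be pure, and fix $\delta\in(0,1)$. With probability tending to one, the following hold.*

*(a) If $n\ge(1+\delta)n_0/e_n$, a best subset DPD estimator exists. Each one has support $S$, is an oracle estimator, and satisfies $\|\hat\beta-\beta_0\|_2=o(1)$.*

*(b) If $n\le(1-\delta)n_0/e_n$, no penalized DPD estimator is supported on $S$ and satisfies $\|\hat\beta-\beta_0\|_2\le c_0\|\beta_0\|_2$. Here $c_0>0$ depends only on $\delta$ and $D$.*

**Corollary 4.2.** *Let $B\to\infty$.*

*(a) If the scale is known, then $e_n=(1+\gamma)^{-1/2}$.*

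*(b) If $\gamma$ and $\varsigma$ are fixed, then $e_n\to(\gamma+\varsigma^\gamma)(1+\gamma)^{-3/2}$, where $\varsigma=0$ stands for the free scale.*

*(c) If the scale is free and $\gamma\to0$, then $e_n=\min\{1,\log(1/\gamma)/\log B\}+o(1)$.*

Table 1 compares these factors at the values of $\gamma$ used in [7].

**Table 1.** Asymptotic sample size required by the DPD, relative to least squares, on pure data.

| $\gamma$ | 0.1 | 0.3 | 0.5 | 0.7 | 1 |
|---|---|---|---|---|---|
| Estimation in fixed dimension [6] | 1.01 | 1.09 | 1.19 | 1.32 | 1.54 |
| Selection, scale known | 1.05 | 1.14 | 1.22 | 1.30 | 1.41 |
| Selection, scale estimated | 11.54 | 4.94 | 3.67 | 3.17 | 2.83 |

With a free scale the usual ordering is reversed: among fixed values of $\gamma$, those nearest to maximum likelihood are the worst. A data-driven choice from a fixed finite grid in $(0,1]$ cannot bring the factor below $2^{3/2}$, since Theorem 3.2 applies to all grid points at once. Within the range of Theorem 4.1, full efficiency returns only when $\gamma\le B^{-1+o(1)}$, and then the breakdown point (3) is equally small.

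A lower bound on the scale is a cheaper remedy. At $\gamma=0.3$, a floor at half the true scale reduces the factor from $4.94$ to $1.33$.

## 5 Conclusions

In the Gaussian model with strong signals of comparable size, the oracle property of DPD regression extends far beyond $s=o(\sqrt{n/\log p})$. It stops at a sharp threshold that no symmetric penalty can move. When the scale is estimated freely, that threshold is set by the implosion breakdown point and not by the asymptotic variance. Known and unknown scales are therefore not interchangeable near the limit of recovery. Correlated designs, bounded signal strength and other error densities are not treated here.

## References

1. A. Basu, I. R. Harris, N. L. Hjort and M. C. Jones. Robust and efficient estimation by minimising a density power divergence. *Biometrika* 85 (1998).
2. A. S. Dalalyan and P. Thompson. Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. arXiv:1904.06288.
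3. K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I (2001).
4. D. Gamarnik and I. Zadik. High-dimensional regression with binary coefficients. Estimating squared error and the phase transition. arXiv:1701.04455.
5. C. Gao. Robust regression via multivariate regression depth. *Bernoulli* 26 (2020).
6. A. Ghosh and A. Basu. Robust estimation for independent non-homogeneous observations using density power divergence with applications to linear regression. *Electron. J. Stat.* 7 (2013).
7. A. Ghosh, M. Jaenada and L. Pardo. Robust adaptive variable selection in ultra-high dimensional linear regression models. arXiv:2004.05470.
8. A. Ghosh and S. Majumdar. Ultrahigh-dimensional robust and efficient sparse regression using non-concave penalized density power divergence. arXiv:1802.04906.
9. E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.* 64 (1989).
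10. P.-L. Loh. Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.* 45 (2017).
11. R. A. Maronna and V. J. Yohai. Correcting MM estimates for "fat" data sets. *Comput. Statist. Data Anal.* 54 (2010).
12. N. Merhav, G. Kaplan, A. Lapidoth and S. Shamai. On information rates for mismatched decoders. *IEEE Trans. Inform. Theory* 40 (1994).
13. G. Reeves, J. Xu and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
14. R. Venkataramanan, A. Joseph and S. Tatikonda. Lossy compression via sparse linear regression: performance under minimum-distance encoding. *IEEE Trans. Inform. Theory* 60 (2014).
15. M. J. Wainwright. Sharp thresholds for high-dimensional and noisy recovery of sparsity. arXiv:math/0605740.
16. H. Zou and R. Li. One-step sparse estimates in nonconcave penalized likelihood models. *Ann. Statist.* 36 (2008).

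## Appendix A. Proof of the theorems

Write $\|\cdot\|$ for the Euclidean norm, and put

$$\ell=\log B,\qquad R=\frac{s\log p}{n},\qquad f=\alpha-\varepsilon,$$

so that $n_0/n=R/\ell$. For a pair $(\beta,\sigma)$ let

$$v=\sqrt{1+\|\beta-\beta_0\|^2},\qquad\Lambda=\log(v/\sigma),\qquad\nu=\#\{j\notin S:\beta_j\ne0\}.$$

Let $X$ be the design matrix before contamination, with columns $X_j$. Let $G=(\xi,X)$, with columns indexed by $0,\dots,p$. The standardized residuals before contamination are the entries of $G\theta$, where $\theta=(1,\beta_0-\beta)/\sigma$ and $\|\theta\|=e^\Lambda$. We write $K^\circ$ for $K$ computed before contamination. It is a function of $\theta$, and $|K-K^\circ|\le\varepsilon$.

An $n\times d$ standard Gaussian matrix has operator norm at most $\sqrt n+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$ [3]. By this fact, the normal tail bound and (B1), the following hold with probability tending to one, for any fixed $A\ge1$.

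- **(G1)** All entries of $G$ are at most $\sqrt n$ in absolute value, all columns have norm at most $2\sqrt n$, and $\|\xi\|^2\le1.5n$.
- **(G2)** $\|G\theta\|\le2\sqrt n\,\|\theta\|$ for every $\theta$ supported on $\{0\}\cup S$.
- **(G3)** $\|Xw\|\le C\sqrt{n(1+R)}\,\|w\|$ whenever $\|w\|_0\le As$.

We work on these events and on those of the lemmas below, with $n$ large. The positive constants $c,C$ depend only on the quantities held fixed in the statement being proved. All $o(\cdot)$ terms are uniform in $(\beta,\sigma)$.

### A.1 Proof of Theorem 3.1

The first lemma limits the fit that $\nu$ irrelevant covariates can produce.

**Lemma A.1.** *Assume (B1) and $s=o(\gamma n)$, and fix $A\ge1$. With probability tending to one, every $(\beta,\sigma)$ with $\nu\le As$ satisfies*

$$(K^\circ-Cs/n)\,\Lambda\le\nu R/s+C\qquad\text{if }\Lambda\ge1/(2\gamma), \tag{8}$$

$$\Lambda\le\frac{1-K^\circ}{2\gamma}+\nu R/s+C\qquad\text{if }\Lambda\le1/(2\gamma). \tag{9}$$

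*The constant $C$ depends only on $A$.*

**Proof.** Fix any $\theta\ne0$ in $\mathbb R^{p+1}$. Put $\Lambda=\log\|\theta\|$ and $t=\max\{\Lambda,1/(2\gamma)\}$. Let $Z$ be standard normal, and let $Y$ be Poisson with mean $t$. The density of $\|\theta\|Z$ is at most $e^{-\Lambda}/\sqrt{2\pi}$, and $\int\kappa^j=\sqrt{2\pi/(\gamma j)}$ for $j\ge1$. Expanding $e^{t\kappa}$ in its power series gives

$$Ee^{-t\{1-\kappa(\|\theta\|Z)\}}\le e^{-t}+e^{-\Lambda}\gamma^{-1/2}E[Y^{-1/2};Y\ge1]\le e^{-t}+e^{-\Lambda}\sqrt{\frac2{\gamma t}}\le3e^{-\Lambda}.$$

Here we used $1/Y\le2/(Y+1)$, Jensen's inequality and $E(Y+1)^{-1}\le1/t$. By Markov's inequality,

$$\Pr\{t(1-K^\circ)\le\Lambda-\log3-u\}\le e^{-nu}.$$

Apply this to each non-zero point of the lattice $n^{-3}\mathbb Z^{p+1}$ with $\nu\le As$ non-zero entries outside $\{0\}\cup S$. Let $j=\max\{1,\lceil\Lambda\rceil\}$. At most $p^\nu(3n^3e^j)^{(A+2)s}$ lattice points have given values of $\nu$ and $j$. Choose

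$$nu=\nu\log p+(A+2)s\log(3n^3e^j)+j+n.$$

The total failure probability is at most $(As+1)e^{-n}$. Since $s\log n=o(n)$, all these lattice points satisfy

$$t(1-K^\circ)\ge\Lambda-\nu R/s-C-Cs\Lambda_+/n. \tag{10}$$

Now round a general $\theta$ with $\Lambda\ge0$ and $\nu\le As$ to the nearest lattice point. This does not increase $\nu$. By (G1), and because $\kappa$ is 1-Lipschitz, each of $K^\circ$, $\Lambda$ and $t$ changes by at most $1/n$. As $t\le\Lambda+n$, inequality (10) extends to $\theta$ with a larger $C$.

Taking $t=\Lambda$ gives (8). Taking $t=1/(2\gamma)$ gives (9), because then $s\Lambda/n=o(1)$. For $\Lambda<0$, inequality (9) is trivial. ∎

**Proof of the theorem.** If $\|\beta\|_0\le s$, then $\beta$ vanishes on at least $\nu$ coordinates of $S$. By Bernoulli's inequality,

$$v^2\ge1+\frac\nu s\frac{B^2}{D^2}\ge\Big(1+\frac{B^2}{D^2}\Big)^{\nu/s},\qquad\text{so that}\qquad\frac{\nu\ell}{s}\le\log v+\log D. \tag{11}$$

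The same concavity is used for least squares in [4].

By (G1), $K^\circ(\beta_0,2)\ge0.8$. Since $\alpha+\varepsilon<0.71$, we have $J(\beta_0,2)\ge1/25$.

Consider any pair with $\|\beta\|_0\le s$ and $J(\beta,\sigma)\ge1/25$. Then $\sigma^\gamma\le25$, so $\log v\le\Lambda+C$. Also $K>\alpha$, so $K^\circ>f$. The hypothesis on $n$ reads $R\le f\ell/(1+\delta)$. If $\Lambda\ge1/(2\gamma)$, then (8) and (11) give

$$(f-o(1))\Lambda\le\frac f{1+\delta}\,\Lambda+C.$$

Thus $\Lambda\le C$ in every case. It follows that $v\le C$ and $c\le\sigma\le C$.

The pairs considered therefore form a non-empty compact set. So a maximizer of $J$ exists, and each maximizer has error at most $C$. If all non-zero coefficients exceed $C$ in absolute value, its support contains $S$ and hence equals $S$.

The assertion for $\varepsilon=0$ follows from Theorem 4.1(a), proved below, because $e_n\ge\alpha$. ∎

### A.2 Proof of Theorem 3.2

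The next lemma says when a prescribed list of coefficients can be placed on irrelevant covariates so as to fit a prescribed target. Counting the solutions in a cube by a second moment follows [4], and dividing the columns into sections follows [14]. We need a version for unequal coefficients that holds uniformly over coefficients and targets.

For $b\in\mathbb R^N$, let $T_k$ be the norm of $b$ after its $k$ largest entries in absolute value have been deleted.

**Lemma A.2.** *Assume (B1) and $R\to\infty$, and fix $H\ge1$ and $\tau\in(0,1)$. The following holds with probability tending to one. Let $I$ be any set of $m\ge1$ rows. Let $0\ne b\in\mathbb R^N$ with $N\le n$, let $u\in\mathbb R^I$, and let $0<r\le\|b\|/2$. Suppose that*

$$\max_lb_l^2\le H\|b\|^2/s,\qquad\|u\|^2\le Hm\|b\|^2, \tag{12}$$

$$\frac mn\log\frac{\|b\|}{\max(T_k,r)}\le(1-\tau)\frac{kR}s\qquad(k=1,\dots,N). \tag{13}$$

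*Then there are distinct $j_1,\dots,j_N\notin S$ with $|u_i-\sum_lb_lX_{ij_l}|\le r$ for all $i\in I$.*

**Proof.** By homogeneity we may take $\|b\|=1$. First fix $(I,b,u,r)$.

Take $N$ disjoint sections, each consisting of $M=\lfloor p/n^6\rfloor$ columns outside $S$. By (B1), $M/N=p^{1-o(1)}$. A choice of one column $j_l$ from each section gives a standard normal vector $V=(\sum_lb_lX_{ij_l})_{i\in I}$. Let $U$ count the choices for which $V$ lies in the cube $Q=u+[-r/2,r/2]^m$. Every $x\in Q$ has $\|x\|^2\le Cm$. Hence

$$\pi:=\Pr(V\in Q)\ge r^me^{-Cm}.$$

Suppose two choices agree in exactly $k\ge1$ sections. The corresponding vectors $V,V'$ have cross-covariance $tI_m$, where $0\le t\le t_k:=1-T_k^2\le Hk/s$. For $t<1$, the ratio of their joint density to the product of their marginal densities is

$$(1-t^2)^{-m/2}\exp\Big\{\frac{2t\,x^Tx'-t^2(\|x\|^2+\|x'\|^2)}{2(1-t^2)}\Big\}\le(1-t)^{-m/2}e^{t(\|x\|^2+\|x'\|^2)/2}.$$

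If $T_k\ge r$, this bounds $\Pr(V,V'\in Q)/\pi^2$ by $T_k^{-m}e^{Cmt_k}$. If $T_k<r$, then $t_k\ge3/4$, and the same quotient is at most $1/\pi\le r^{-m}e^{Cmt_k}$. Moreover $mt_k\le Hk\log p/R=o(k\log p)$. So in both cases (13) gives

$$\Pr(V,V'\in Q)\le\pi^2p^{(1-\tau+o(1))k}.$$

Choices that agree in no section give independent vectors. The proportion of pairs that agree in $k$ sections is at most $(N/M)^k$. Therefore

$$\frac{EU^2}{(EU)^2}\le1+\sum_{k\ge1}p^{-(\tau-o(1))k}\le2,$$

and $\Pr(U>0)\ge1/2$ by the Cauchy–Schwarz inequality. There are enough columns for $n^4$ disjoint copies of this construction. All copies fail with probability at most $2^{-n^4}$.

It remains to make the conclusion uniform. Condition (13) with $k=N$ implies $r\ge e^{-n^2}$. For each $I$ and $N$, take a maximal $e^{-2n^2}$-separated subset, in the supremum norm, of the triples $(b,u,r)$ that satisfy the hypotheses. These nets have $e^{O(n^3)}$ points in total. With probability tending to one, every net point is therefore fitted with half its permitted error.

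By (G1), passing from a net point to a neighbouring triple changes each fitting error by at most $(n^{3/2}+1)e^{-2n^2}$, and changes $r$ by at most $e^{-2n^2}$. Both changes are $o(r)$. ∎

**Proof of part (a).** The hypothesis on $n$ reads $f\ell\le(1-\delta)R$, so $R\to\infty$. Suppose that $(\beta,\sigma)$ satisfies (6), $\|\beta\|_0\le As$ and $\|\beta-\beta_0\|\le(1-\eta)B$. Since $J(\beta,\sigma')>0$ for large $\sigma'$, we have $J(\beta,\sigma)>0$. Thus

$$K^\circ(\beta,\sigma)>f. \tag{14}$$

We construct a rearrangement that violates (6).

*Step 1: the entries of $\beta$.* We have $\|\beta\|\le2B$ and $\beta^T\beta_0\ge\eta B^2$. Put

$$c_1=\frac\eta{2D},\qquad c_2=\frac{c_1^2}8,\qquad\zeta=\frac{\delta c_2}{16}.$$

By (B2), $\sum_{j\in S}|\beta_j|\ge2c_1s\mu$. The coordinates $j\in S$ with $|\beta_j|\ge c_1\mu$ contribute at least $c_1s\mu$ to this sum. By the Cauchy–Schwarz inequality, there are at least $2c_2s$ of them.

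Call an entry of $\beta$ *large* if its absolute value exceeds $2\mu/\sqrt\zeta$. There are at most $\zeta s$ large entries. Let $b\in\mathbb R^N$ list the other non-zero entries, so that $N\le As$. At least $c_2s$ entries of $b$ come from $S$ and have absolute value at least $c_1\mu$. Hence $cB\le\|b\|\le2B$, and the first condition in (12) holds.

*Step 2: what the fit of $\beta$ implies about $T_k$.* Fix $1\le k\le N$. Form $\beta^{(k)}$ from $\beta$ by keeping the large entries and the $k$ largest entries of $b$ in their positions, and setting the rest to zero. Let $q$ be the number of these $k$ entries that lie in $S$. Then $\|\beta-\beta^{(k)}\|=T_k$, and $\beta^{(k)}$ has at most $k-q+\zeta s$ non-zero entries outside $S$. Also

$$v_k^2:=1+\|\beta^{(k)}-\beta_0\|^2\ge1+(s-q-\zeta s)_+\,\mu^2/D^2. \tag{15}$$

Put $h_k=\max(\sigma,RT_k)$. The function $K^\circ$ is non-decreasing in the scale, and $\kappa$ is 1-Lipschitz. So (G3) and (14) give

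$$K^\circ(\beta^{(k)},h_k)\ge K^\circ(\beta,h_k)-C\sqrt R\,T_k/h_k\ge f-o(1).$$

Apply (8) to $(\beta^{(k)},h_k)$. Its right side is $O(R)$, and so

$$f\log_+(v_k/h_k)\le(k-q+\zeta s)R/s+o(R).$$

This bound is trivial when $\log(v_k/h_k)<1/(2\gamma)$, so it holds in all cases.

Now set $r=\min(\sigma,B)/R$. Then $r\le\|b\|/2$ and $\max(T_k,r)\ge\min(h_k,B)/R$. Consequently

$$f\log\frac{\|b\|}{\max(T_k,r)}\le f\log_+\frac B{v_k}+(k-q+\zeta s)\frac Rs+o(R). \tag{16}$$

*Step 3: the coordinates in $S$ leave a margin.* With $\eta_1=2\zeta/A$, we claim that

$$f\log\frac{\|b\|}{\max(T_k,r)}\le(1-\eta_1)\frac{kR}s\qquad(k=1,\dots,N). \tag{17}$$

Suppose first that $q<c_2s/2$. By Step 1, $T_k^2\ge c_1^2c_2B^2/2$. Hence

$$\log\frac{\|b\|}{T_k}\le\frac{\|b\|^2-T_k^2}{2T_k^2}\le\frac{Ck}s,$$

and (17) follows because $R\to\infty$.

Suppose next that $q\ge c_2s/2$. If $q\ge(1-\delta/2)s$, then

$$f\log_+(B/v_k)\le f\ell\le(1-\delta)R\le(1-\delta/2)\,qR/s.$$

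Otherwise (15) and $\zeta\le\delta/4$ give $v_k\ge cB$, so $\log_+(B/v_k)=O(1)$. In either case the right side of (16) is at most

$$(k-\delta q/2+\zeta s)R/s+o(R)\le(k-2\zeta s)R/s.$$

Since $k\le As$, this proves (17).

*Step 4: the rearrangement.* Place the large entries of $\beta$ on distinct coordinates of $S$, and call the resulting vector $\beta''$. Let $I$ be a set of $m=\lceil(1+\eta_1)fn\rceil$ uncontaminated rows. Such a set exists because $m\le n/2$ and $\varepsilon<1/2$. Put $u_i=y_i-x_i^T\beta''$ for $i\in I$.

By (G2), $\|u\|^2\le CnB^2$, so (12) holds. By (17), condition (13) holds with $\tau=\eta_1^2/2$. Lemma A.2 places the entries of $b$ outside $S$. Together with $\beta''$ they form a rearrangement $\beta'$ of $\beta$ whose residuals on $I$ are at most $r$ in absolute value. Its residuals on the contaminated rows are zero.

Take $\sigma'=r\sqrt R\le\sigma/\sqrt R$. Then

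$$K(\beta',\sigma')\ge\varepsilon+(1+\eta_1)f-o(1)=\alpha+\eta_1f-o(1).$$

Therefore

$$J(\beta',\sigma')\ge\tfrac12\eta_1fR^{\gamma/2}\sigma^{-\gamma}>\sigma^{-\gamma}\ge J(\beta,\sigma),$$

which contradicts (6). ∎

**Proof of part (b).** We use a standard property of Gaussian polytopes, which goes back to Gluskin [9]. With probability tending to one,

$$\max_{j'\notin S}X_{j'}^T\psi\ge\|\psi\|\sqrt{\log p}\qquad\text{for all }\psi\in\mathbb R^n. \tag{18}$$

Indeed, for a fixed unit vector the maximum is below $\sqrt{\log p}+1$ with probability at most $\exp(-p^{1/3}/2)$. A $1/(2\sqrt n)$-net of the sphere with at most $(5\sqrt n)^n$ points, together with (G1) and (B1), gives (18).

Suppose that $(\beta,\sigma)$ satisfies (6) and has support $S$. Then (14) holds and $\nu=0$, so (8) gives $\sigma\ge cv$. By (G2), $K(\beta,2v)\ge1/2$. Hence $J(\beta,\sigma)\ge J(\beta,2v)\ge cv^{-\gamma}$, and so $K(\beta,\sigma)-\alpha\ge c$.

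Let $z_i=(y_i-x_i^T\beta)/\sigma$ and $\psi_i=z_i\kappa(z_i)$. Both vanish on the contaminated rows. Since $\sigma$ maximizes $J(\beta,\cdot)$, differentiation gives $z^T\psi/n=K-\alpha\ge c$. By (G2), $\|z\|\le C\sqrt n$. Thus $\|\psi\|\ge c\sqrt n$.

Again by (G2), $\sum_{j\in S}(X_j^T\psi)^2\le4n\|\psi\|^2$. So all but $16n/\log p=16s/R\le s/2$ indices $j\in S$ satisfy

$$|X_j^T\psi|\le\tfrac12\|\psi\|\sqrt{\log p}.$$

For such a $j$, move the entry $\beta_j$ to the coordinate $j'$ supplied by (18) for the vector $\operatorname{sign}(\beta_j)\psi$. Call the result $\beta'$. We have $\kappa'(z_i)=-\gamma\psi_i$, $\kappa''\ge-\gamma$ and $\|X_j-X_{j'}\|^2\le16n$. Taylor's formula and (6) give

$$0\ge\frac n\gamma\{K(\beta',\sigma)-K(\beta,\sigma)\}\ge\frac{|\beta_j|}{2\sigma}\|\psi\|\sqrt{\log p}-8n\frac{\beta_j^2}{\sigma^2}.$$

Since $\beta_j\ne0$, it follows that $\beta_j^2\ge cv^2R/s$. Summing over these indices yields $cRv^2\le\|\beta\|^2\le(B+v)^2$. Hence $v=o(B)$, which contradicts part (a). ∎

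### A.3 Proof of Theorem 4.1

Here $K=K^\circ$, and the constants do not depend on $\gamma$ or $\Sigma$. Put $d(\sigma)=\alpha+J_0\sigma^\gamma$ and

$$R^*=e_n\ell=\min_{\sigma\in\Sigma,\ \sigma\le1}d(\sigma)\{\ell+\log(1/\sigma)\}\le d(1)\,\ell\le\ell.$$

We use the following implication twice:

$$x\ge\log(1/\sigma)\ \text{ and }\ d(\sigma)x\le C\quad\Longrightarrow\quad x\le C'. \tag{19}$$

To see it, assume $x>0$. Since $d(\sigma)\ge\gamma/3$, we have $\gamma x\le3C$. So $\sigma^\gamma\ge e^{-3C}$, and $d(\sigma)$ is bounded below. In particular, (19) shows that $R^*\to\infty$.

**Lemma A.3.** *Under the assumptions of Theorem 4.1, fix $C_0$. With probability tending to one, uniformly over $\|\theta\|\le C_0$ and $\nu\le C_0$,*

$$K^\circ=(1+\gamma\|\theta\|^2)^{-1/2}+o(\gamma).$$

**Proof.** The main term is $EK^\circ$. We have $0\le\{1-\kappa(z)\}/\gamma\le z^2/2$. So $(1-K^\circ)/\gamma$ is an average of independent variables with uniformly bounded sub-exponential norm. By Bernstein's inequality, it deviates from its mean by more than a fixed $\tau>0$ with probability at most $2e^{-c(\tau)n}$.

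By (B1), only $e^{o(n)}$ points of the lattice in Lemma A.1 have $\|\theta\|\le C_0+1$ and $\nu\le C_0$. The function $(1-\kappa)/\gamma$ has Lipschitz constant at most $\gamma^{-1/2}\le\sqrt n$. Hence rounding changes the average and its mean by $o(1)$. A union bound, with $\tau$ tending to zero slowly enough, completes the proof. ∎

**Proof of part (a).** The hypothesis reads $R\le R^*/(1+\delta)$. By Lemma A.3,

$$J(\beta_0,1)=J_0+o(\gamma)\ge e^{-2\gamma}.$$

Consider any pair with $\|\beta\|_0\le s$, $\sigma\in\Sigma$ and $J(\beta,\sigma)\ge J(\beta_0,1)$. Then $\sigma\le e^2$, so $\log v\le\Lambda+2$, and

$$K\ge\alpha+\sigma^\gamma J(\beta_0,1). \tag{20}$$

Let $\omega=\min\{1,\log v/\ell\}$. By (11) and $R\le\ell$,

$$\nu R/s\le\frac{\omega R^*}{1+\delta}+C. \tag{21}$$

We first show that $\Lambda\le C$.

Suppose that $\Lambda\le1/(2\gamma)$. By (20),

$$1-K\le1-(\sigma e^{-2})^\gamma\le\gamma(2+\Lambda-\log v).$$

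Insert this and (21) into (9), and use $\omega R^*\le\log v$. We obtain

$$\frac\Lambda2\le\Big(\frac1{1+\delta}-\frac12\Big)\log v+C\le\Big(\frac1{1+\delta}-\frac12\Big)\Lambda+C.$$

Hence $\Lambda\le C$.

Suppose that $\Lambda\ge1/(2\gamma)$. Since $s/n=o(\gamma)$, inequality (20) gives $K-Cs/n\ge(1-o(1))d(\sigma)$. If $\sigma\le1$, then $\Lambda\ge\omega\{\ell+\log(1/\sigma)\}$, so $\omega R^*\le d(\sigma)\Lambda$. If $\sigma>1$, then $\omega R^*\le d(1)\log v\le d(\sigma)\Lambda+2$. In both cases (8) and (21) give

$$(1-o(1))\,d(\sigma)\Lambda\le\frac{d(\sigma)\Lambda}{1+\delta}+C.$$

So $d(\sigma)\Lambda\le C$, and (19) gives $\Lambda\le C$.

It follows that $v\le C$ and $c\le\sigma\le e^2$, so a maximizer exists by compactness. Also $\nu\le D^4v^2\le C$, by (11) and (B2). Lemma A.3 now gives

$$J(\beta,\sigma)=\sigma^{-\gamma}\{(1+\gamma v^2/\sigma^2)^{-1/2}-\alpha\}+o(\gamma)\le v^{-\gamma}J_0+o(\gamma). \tag{22}$$

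The inequality expresses that the DPD between $N(0,v^2)$ and $N(0,\sigma^2)$ is smallest at $\sigma=v$.

Comparing (22) with $J(\beta_0,1)$ yields $v^{-\gamma}\ge1-o(\gamma)$, that is, $v=1+o(1)$. As $\min_{j\in S}|\beta_{0j}|\ge D^{-2}$, the support of $\beta$ is $S$. A best subset estimator with support $S$ is an oracle estimator. ∎

**Proof of part (b).** The hypothesis reads $R^*\le(1-\delta)R$, so $R\to\infty$.

The proof of part (a) used the size of $R$ only in (21), which is trivial when $\nu=0$. Hence every pair supported on $S$ either has $J(\beta,\sigma)<J(\beta_0,1)$ or satisfies (22). Thus

$$J(\beta,\sigma)\le J_0+o(\gamma)\qquad\text{for all }\beta\text{ supported on }S\text{ and all }\sigma\in\Sigma. \tag{23}$$

Let $\beta$ be supported on $S$ with $\|\beta-\beta_0\|\le c_0B$, where $c_0^2=\delta/(32D^2)$. At most $\delta s/8$ coordinates have $|\beta_j-\beta_{0j}|>\mu/(2D)$. Let $\beta''$ retain the entries of $\beta$ that exceed $2D\mu$ in absolute value, and let $b$ list the other non-zero entries. At least $(1-\delta/8)s$ entries of $b$ have absolute value at least $\mu/(2D)$. So $cB\le\|b\|\le2B$.

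We claim that if $1\le m\le n$, $0<r\le1$ and

$$\frac mn\log\frac{2B}r\le(1-\delta/2)R, \tag{24}$$

then some rearrangement $\beta'$ of $\beta$ has $m$ residuals at most $r$ in absolute value.

To prove this, let $u$ consist of the $m$ entries of $y-X\beta''$ that are smallest in absolute value. Then (12) follows from (G2). We check (13) with $\tau=\delta/4$. For $k\le(1-\delta/4)s$ we have $T_k\ge cB$, and so $\log(\|b\|/T_k)\le Ck/s=o(kR/s)$, as in Step 3 above. For larger $k$, condition (13) follows from (24), because $1-\delta/2\le(1-\delta/4)^2$. Lemma A.2 proves the claim.

Let $\sigma_*$ attain the minimum defining $R^*$, and put $d_*=d(\sigma_*)$. Note that $d_*n\ge\gamma n/3\to\infty$.

If $(1+\delta/4)d_*\le1$, take $m=\lceil(1+\delta/4)d_*n\rceil$ and $r=\sigma_*/R$. The left side of (24) is at most $(1+\delta/4)R^*+o(R)$, so (24) holds. The resulting rearrangement has $K(\beta',\sigma_*)\ge(1+\delta/8)d_*$. Therefore

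$$J(\beta',\sigma_*)\ge(1+\delta/8)J_0.$$

If $(1+\delta/4)d_*>1$, then $\ell\le R^*/d_*\le(1+\delta/4)R^*$. So (24) holds with $m=n$ and $r=1/R$. Since $\alpha+J_0=(1+\gamma)^{-1/2}\le1-\gamma/4$, we obtain

$$J(\beta',1)\ge1-\frac\gamma{2R^2}-\alpha\ge J_0+\frac\gamma5.$$

In either case, (23) shows that $(\beta,\sigma)$ violates (6) for every $\sigma\in\Sigma$. ∎

### A.4 Proof of Corollary 4.2

Part (a) is (7) at $\sigma=1$.

For part (b), the second factor in (7) is at least one, which gives the lower bound. For the upper bound, fix $\sigma\in\Sigma$ with $\sigma\le1$, let $B\to\infty$, and then let $\sigma\downarrow\varsigma$.

For part (c), put $x=\gamma\log(1/\sigma)$ and $g=\log(1/\gamma)$. Then

$$e_n\ell=J_0\min_{x\ge0}\varphi(x),\qquad\varphi(x)=(\gamma+e^{-x})(\ell+x/\gamma),$$

and $J_0\to1$. We have $\varphi(0)\sim\ell$ and $\varphi(g+\log g)\sim\gamma\ell+g$. For a matching lower bound, fix $\tau\in(0,1)$ and let $n$ be large.

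- If $x\le\tau$, then $\varphi(x)\ge e^{-\tau}\ell$.
- If $\tau\le x\le(1-\tau)g$, then $\varphi(x)\ge\gamma^{-\tau}(\gamma\ell+\tau)\ge\gamma\ell+g$.
- If $x\ge(1-\tau)g$, then $\varphi(x)\ge\gamma\ell+(1-\tau)g$.

Hence $e_n\ell\sim\min\{\ell,\gamma\ell+g\}$. Dividing by $\ell$ gives the result. ∎
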